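# LOWER BOUNDS FOR THE PENALTY PARAMETER IN THE METHOD OF MULTIPLIERS WITH DEGENERATE CONSTRAINTS.

Claude

*Autonomous unpublished manuscript*

## ABSTRACT.

Let $c_0$ be the least penalty parameter for which a solution and its multiplier form a saddle point of the augmented Lagrangian. For quadratic functions with linear constraints, Mårtensson proved that the method of multipliers converges when $c>2c_0$. It is shown that no constant can replace the factor 2 for polynomial problems with linearly dependent constraint gradients, when the subproblems are solved globally and exactly. For a problem with $n\ge4$ variables and two constraints of degree six, the method fails from every initial multiplier but the optimal one whenever $1<c/c_0<1+3^{n-3}/2$. For a smooth problem involving the exponential function, it fails for every $c>c_0$. Related examples satisfy the Mangasarian–Fromovitz condition. The factor 2 remains valid locally at an isolated solution of an analytic problem with independent constraint gradients or a single constraint.

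## TABLE OF CONTENTS

1. Introduction
2. Saddle points and the dual function
3. Problems with a repelling multiplier
4. Examples
5. Step lengths and computational aspects
6. Acknowledgement
7. References

## 1. INTRODUCTION.

This paper concerns the size of the penalty parameter in the method of multipliers of Hestenes [1] and Powell [2]. We wish to minimize $f(u)$ subject to $g(u)=0$, where $u\in R^n$ and $g(u)\in R^m$. With the Euclidean norm, put

$$F(u,\mu,c)=f(u)+\mu^Tg(u)+c|g(u)|^2 .$$

A *run* of the method is any sequence such that

$$u_{k+1}\ \text{is a global minimizer of}\ F(\cdot,\mu_k,c),\qquad \mu_{k+1}=\mu_k+\rho\, g(u_{k+1}). \tag{1}$$

The classical step length is $\rho=2c$.

A solution $u^*$ and a multiplier $\lambda^*$ form a fixed point of (1) exactly when $u^*$ minimizes $F(\cdot,\lambda^*,c)$. Let $c_0$ be the least nonnegative $c$ with this property. Mårtensson [3, Theorem 4] considered quadratic $f$ and linear $g$, singular problems included. He showed that the classical method converges for $c>2c_0$, and gave an example where it diverges for $c<2c_0$. For such problems, convergence thus costs only twice the penalty needed to create the fixed point. We ask how far this extends.

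Convergence proofs for nonlinear problems mostly follow one of two lines.

The first uses second order information. With independent constraint gradients and the second order sufficient condition, the factor 2 persists locally [4]. For sufficiently large $c$, Fernández and Solodov [5] removed the constraint qualification, and Izmailov, Kurennoy and Solodov [6] weakened the second order condition to noncriticality of the multiplier. Composite problems are treated in [7]. These results do not cover a saddle point with no further regularity.

The second line uses duality [8]. Pennanen [9] and Rockafellar [10] reduce the method locally to a proximal point iteration, under monotonicity or variational convexity assumptions. In [10] the step is shortened by the convexity threshold. With a saddle point alone, (1) is a subgradient method for a convex function with a quadratic upper bound. For such functions, Goujaud, Taylor and Dieuleveut [11] show that the last iterate can be poor after any prescribed number of steps, on a function depending on that number.

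Other kinds of failure are also known. Josz and Lai [12] give conditions for instability of the subgradient method on semialgebraic functions. In [13] a fixed-penalty splitting method cycles from special initial points that depend on the penalty. We know of no earlier polynomial problem on which the classical method, with $c>2c_0$, fails from every initial multiplier other than $\lambda^*$.

Two elementary lemmas are given in Section 2. In Section 3 we construct problems with two constraints for which $\lambda^*$ is the only dual solution, and yet no run with $\mu_0\ne\lambda^*$ can remain near it.

Particular cases are worked out in Section 4. For each integer $N\ge3$ we obtain a polynomial problem in three variables whose exact convergence threshold is $(1+N/2)c_0$. With the degree fixed, the threshold can be exponential in the number of variables. For a smooth nonanalytic problem no penalty suffices. The examples are also transferred to inequality constraints satisfying the Mangasarian–Fromovitz condition.

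In Section 5 we conclude that the safe range $\rho<2(c-c_0)$ cannot be enlarged by any factor for polynomial problems. We also show that Mårtensson's factor 2 holds locally for analytic problems with an isolated solution, singular or not, if the constraint gradients are independent or $m=1$. Independence is assumed throughout [3], so the examples limit extensions of that paper and do not contradict it.

## 2. SADDLE POINTS AND THE DUAL FUNCTION.

In this section $f$ and $g$ are continuous, and $u$ ranges over a closed set $U$, both in the problem and in (1). Let $u^*$ be a solution and $f^*=f(u^*)$. We assume the saddle point condition

$$F(u,\lambda^*,c_0)\ge f^*\quad\text{for all } u\in U. \tag{2}$$

Fix $c>c_0$. The dual function

$$d(\mu)=\inf_{u\in U} F(u,\mu,c)$$

is concave and upper semicontinuous, and $d(\mu)\le f^*=d(\lambda^*)$.

If $u$ minimizes $F(\cdot,\mu,c)$, then $F(u,\mu,c)\le f^*\le F(u,\lambda^*,c_0)$, and so

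$$(\mu-\lambda^*)^Tg(u)\le-(c-c_0)|g(u)|^2. \tag{3}$$

The following lemmas are standard subgradient arguments.

**Lemma 1**

Let $0<\rho<2\sigma$, and suppose that a run satisfies

$$(\mu_k-\lambda^*)^Tg(u_{k+1})\le-\sigma|g(u_{k+1})|^2$$

for all $k$. Then $g(u_k)\to0$, $f(u_k)\to f^*$, and $\mu_k$ converges to a maximizer of $d$. By (3), this applies to every run if $0<\rho<2(c-c_0)$.

Proof: Write $v_k=g(u_{k+1})$. Then

$$|\mu_{k+1}-\lambda^*|^2\le|\mu_k-\lambda^*|^2-\rho(2\sigma-\rho)|v_k|^2. \tag{4}$$

Hence $\mu_k$ is bounded and $\sum|v_k|^2<\infty$. The two inequalities preceding (3) now give $f(u_k)\to f^*$, and thus $d(\mu_k)\to f^*$.

A cluster point $\bar\mu$ therefore maximizes $d$. Then $F(u_{k+1},\mu_k,c)\le f^*\le F(u_{k+1},\bar\mu,c)$, so $(\mu_k-\bar\mu)^Tv_k\le0$ and

$$|\mu_{k+1}-\bar\mu|^2\le|\mu_k-\bar\mu|^2+\rho^2|v_k|^2.$$

Since the last terms are summable, $\mu_k\to\bar\mu$. ∎

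**Lemma 2**

Suppose that $\lambda^*$ is the only maximizer of $d$. For every $r>0$ there is a $\delta>0$ such that $|g(u)|\ge\delta$ whenever $u$ minimizes $F(\cdot,\mu,c)$ and $|\mu-\lambda^*|\ge r$. In particular, $g(u_k)\to0$ implies $\mu_k\to\lambda^*$.

Proof: There is a $\delta>0$ such that $d\le f^*-\delta r$ on the sphere $|\mu-\lambda^*|=r$. By concavity, $d(\mu)\le f^*-\delta|\mu-\lambda^*|$ on and outside the sphere. On the other hand,

$$f^*\le F(u,\lambda^*,c)=d(\mu)+(\lambda^*-\mu)^Tg(u).$$

Together these give $|g(u)|\ge\delta$. ∎

## 3. PROBLEMS WITH A REPELLING MULTIPLIER.

The problems will be assembled from two auxiliary functions.

**Definition 1**

Let $0\le\eta<1/2$. Two continuous nonnegative functions $Z(b)$, $Y(b)$ of a vector $b$ form a *generating pair of index* $\eta$ if

i) $Z+Y$ vanishes exactly at $b=0$ and tends to infinity with $|b|$, and $Z$ takes every nonnegative value,

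ii) the function $h(w)=\min\{Y(b):Z(b)=w\}$ is nondecreasing, and positive for $w>0$,

iii) $h$ is continuously differentiable for small $w>0$, and as $w\to0$,

$$\frac{h(w)}{w}\to0,\qquad \frac{wh'(w)}{h(w)}\to1+\eta .$$

The model case is $h(w)=w^{1+\eta}$ with $\eta>0$. Since $1+\eta<3/2$, integration of $h'/h$ shows that

$$h(w)/w^{3/2}\to\infty\quad\text{as } w\to0. \tag{5}$$

**Definition 2**

Given a generating pair and a number $c_0\ge0$, the *associated problem* has the unrestricted variables $u=(\alpha,\beta,b)$, with $\alpha$ and $\beta$ scalar, and the data

$$g(u)=\begin{pmatrix}\alpha^6-2\alpha^2Z(b)-Y(b)-\beta^2\\ Z(b)-\alpha^4\end{pmatrix},\qquad f(u)=-c_0|g(u)|^2 .$$

We first reduce (1) to an iteration in the plane. Introduce

$$V=\{(p,q):p\le\chi(q)\},\qquad \chi(q)=\begin{cases}|q|^{3/2},&q\le0,\\-h(q),&q\ge0,\end{cases}$$

and, for $c>c_0$,

$$x_k=-\frac{\mu_k}{2(c-c_0)},\qquad v_k=g(u_{k+1}),\qquad \gamma=\frac{\rho}{2(c-c_0)} .$$

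**Theorem 1**

The associated problem has $u^*=0$ as its only feasible point. Condition (2) holds with $\lambda^*=0$, and $c_0$ is the least parameter for which it holds. For $c>c_0$ all subproblems have minimizers, $\lambda^*$ is the only maximizer of $d$, and (1) takes the form

$$v_k\ \text{is a point of } V \text{ nearest to } x_k,\qquad x_{k+1}=x_k-\gamma v_k. \tag{6}$$

If $\gamma>1$ and $x_k\ne0$, then $x_{k+1}\ne0$.

Proof: The components of $g$ satisfy

$$-g_1=\alpha^6+2\alpha^2g_2+Y+\beta^2,\qquad Z=g_2+\alpha^4 .$$

Thus $g=0$ only at $u=0$. A bound on $g$ also gives bounds on $\alpha$, $\beta$, $Y$, $Z$, and hence on $u$. The range of $g$ is therefore closed.

We show that the range is $V$. Put $a=\alpha^2$. If $Z\ge a^2$, then $g_1\le-Y\le-h(Z)\le-h(g_2)$. If $Z<a^2$, convexity of $t^{3/2}$ gives

$$g_1\le a^3-\tfrac32aZ\le(a^2-Z)^{3/2}=|g_2|^{3/2}.$$

So the range lies in $V$. Conversely, the graph of $\chi$ is covered by taking $b=0$, or $\alpha=0$ and a minimizing $b$ in ii). Varying $\beta$ covers the rest of $V$.

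Now put

$$\Gamma(x,v)=x^Tv-\tfrac12|v|^2=\tfrac12|x|^2-\tfrac12|x-v|^2 .$$

With $x=-\mu/(2(c-c_0))$ we have

$$F(u,\mu,c)=\mu^Tg+(c-c_0)|g|^2=-2(c-c_0)\,\Gamma(x,g(u)).$$

This gives the statement about $c_0$, the existence of minimizers, and (6).

For uniqueness of the maximizer, let $x=(p,q)\ne0$. We need a $v\in V$ with $\Gamma(x,v)>0$. For small $t>0$ we may take

- $v=(-t,0)$ if $p<0$,
- $v=(0,-t)$ if $q<0$,
- $v=(-h(t),t)$ if $q>0$,
- $v=(t^3,-t^2)$ if $q=0$ and $p>0$.

Finally, $\chi$ is nonincreasing, so a point of $V$ stays in $V$ when either coordinate is decreased. Both coordinates of $x_k-v_k$ are therefore nonnegative. If $x_{k+1}=0$ and $\gamma>1$, then $x_k-v_k=(\gamma-1)v_k$, so $v_k$ has nonnegative coordinates. The only such point of $V$ is $0$. Hence $x_k=\gamma v_k=0$. ∎

Next we describe a single step from $x=(p,q)\ne0$ to $x^+=(p^+,q^+)$. We have just seen that $\Gamma(x,v)>0$ for a nearest point $v$, so $0<|v|<2|x|$. Suppose that $x$ is small, or that $h$ is continuously differentiable on all of $(0,\infty)$. If $x\notin V$, then $v$ lies on the graph of $\chi$, and $x-v=\nu\,(1,-\chi')$ with $\nu>0$. There are thus three types of step.

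*Type I.* Here $x\in V$, $v=x$ and $x^+=-(\gamma-1)x$.

*Type A.* Here $v=(a^3,-a^2)$ with $a>0$, and

$$\begin{aligned}p&=\nu+a^3,&q&=\tfrac32a\nu-a^2,\\ p^+&=\nu-(\gamma-1)a^3,&q^+&=\tfrac32a\nu+(\gamma-1)a^2.\end{aligned} \tag{7}$$

*Type B.* Here $v=(-h(w),w)$ with $w>0$, and

$$\begin{aligned}p&=\nu-h(w),&q&=\nu h'(w)+w,\\ p^+&=\nu+(\gamma-1)h(w),&q^+&=\nu h'(w)-(\gamma-1)w.\end{aligned} \tag{8}$$

In an A-step,

$$\Gamma(x,v)=\tfrac12a^3(a+a^3-\nu)=a^2\left(ap-\tfrac12a^2-q\right)-\tfrac12a^6. \tag{9}$$

Since this is positive, every A-step satisfies

$$0<\nu<a+a^3,\qquad p>0,\qquad q<\tfrac12p^2. \tag{10}$$

The mechanism of the instability is as follows. Near the positive $p$-axis, short B-steps lower $q$ and slightly increase $p$. When the point reaches the parabola $q\approx p^2/2$, the global minimizer jumps to the other branch. An A-step then raises $q$ again, at a small cost in $p$. We will prove that the gains in $p$ exceed the losses when $\gamma>1+2\eta$.

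**Theorem 2**

Consider the problem associated with a generating pair of index $\eta$. Let $c>c_0$ and $\gamma>1+2\eta$. Then there is a $\delta>0$ such that every run with $\mu_0\ne\lambda^*$ satisfies

$$\limsup_{k\to\infty}|\mu_k-\lambda^*|\ge\delta,\qquad \limsup_{k\to\infty}|g(u_k)|\ge\delta .$$

The number $\delta$ does not depend on $\mu_0$ or on the choice among minimizers. In particular, $\mu_k$ has no limit.

Proof: By Theorem 1, $x_k\ne0$ for all $k$. It suffices to find an $r>0$ such that no sequence (6) satisfies $0<|x_k|\le r$ for all $k$. Applied to the tails of a run, this gives the first inequality, and Lemma 2 gives the second.

Choose $\varepsilon>0$ and then $M$ so that

$$2(1+\eta)(1+\varepsilon)<\gamma+1,\qquad M>\frac{\gamma}{\gamma-1},\qquad \theta:=\frac1M+\frac1{1+\varepsilon}<1. \tag{11}$$

Assume that $0<|x_k|\le r$ for all $k$. The symbols $o$ and $O$ refer to $r\to0$. They are uniform over all steps of all such sequences, and depend only on $h$, $\gamma$, $\varepsilon$ and $M$. As $|v_k|<2r$, all parameters $a$ and $w$ are $o(1)$. We reach a contradiction for small $r$ in four stages.

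*Stage 1. The order of the steps.*

An A-step is followed by a B-step. Indeed, by (7) and (5),

$$h(q^+)\ge h((\gamma-1)a^2)>(\gamma-1)a^3>-p^+,$$

so $x^+\notin V$. Further, if $p^+>0$, then (7) and (10) give $\frac12(p^+)^2<\frac12\nu^2<a\nu<q^+$. Hence (10) rules out an A-step at $x^+$, whatever the sign of $p^+$.

A B-step is not followed by an I-step, since by (8) and (5)

$$\chi(q^+)\le((\gamma-1)w)^{3/2}<(\gamma-1)h(w)<p^+ .$$

An I-step with $q\ge0$ is not followed by an I-step. For $q>0$ we have

$$p^+\ge(\gamma-1)h(q)>((\gamma-1)q)^{3/2}=\chi(q^+),$$

and for $q=0$ we have $p^+>0=\chi(q^+)$. An I-step with $q<0$ gives $q^+>0$. Thus at most two I-steps occur in succession.

Consequently there is a B-step, say at time $i_0$. All later steps are of type A or B, and each later A-step is preceded and followed by a B-step.

There are infinitely many A-steps. Otherwise $p_k$ would eventually be positive and increasing, with increments $\gamma h(w_k)$. Boundedness would give $h(w_k)\to0$, hence $v_k\to0$, and $x_k\to0$ by Lemma 2. This is impossible when $p_k$ is positive and increasing.

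*Stage 2. The inequality to be proved.*

Let $j>i_0$ be the time of an A-step, and $j'$ the time of the next one. We claim that

$$a_j^3\le\frac1M\,h(w_{j-1})+\frac1{1+\varepsilon}\sum_{j<i<j'}h(w_i). \tag{12}$$

Suppose not, and write $a=a_j$. Then

$$h(w_{j-1})<Ma^3,\qquad \sum_{j<i<j'}h(w_i)<(1+\varepsilon)a^3. \tag{13}$$

By (5), it follows that $w_{j-1}=o(a^2)$, and that $w_i=o(a^2)$ uniformly for $j<i<j'$.

At time $j-1$ the point $v_{j-1}$ was optimal, so $\Gamma(x_{j-1},v_j)\le\Gamma(x_{j-1},v_{j-1})$. Substituting $x_{j-1}=x_j+\gamma v_{j-1}$ gives

$$\Gamma(x_j,v_j)\le x_j^Tv_{j-1}+(\gamma-\tfrac12)|v_{j-1}|^2-\gamma v_{j-1}^Tv_j .$$

Here $|v_j|=O(a^2)$ and $|v_{j-1}|=o(a^2)$. By (7) and (10), $p_j>0$ and $q_j\le3a^2$, so $x_j^Tv_{j-1}\le3a^2w_{j-1}$. Therefore $0<\Gamma(x_j,v_j)\le o(a^4)$.

Now (9) yields $\nu_j=(1+o(1))a$, and (7) gives

$$p_j=(1+o(1))a,\qquad q_{j+1}=\left(\gamma+\tfrac12+o(1)\right)a^2. \tag{14}$$

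*Stage 3. The gain during the following B-steps.*

By (13), $p$ changes by $O(a^3)$ in total between times $j$ and $j'$. Hence $p_i=(1+o(1))a$ for $j\le i\le j'$. By (8), also $\nu_i=(1+o(1))a$ for $j<i<j'$.

Using (8) at time $j'-1$ and (10) at time $j'$, we get

$$-o(a^2)\le q_{j'}\le\left(\tfrac12+o(1)\right)a^2. \tag{15}$$

All sums in this stage run over $j<i<j'$. We have $\gamma\sum w_i=q_{j+1}-q_{j'}=O(a^2)$, and so $\sum w_i^2=o(a^4)$. For each of these steps, (8) and iii) give

$$\begin{aligned}q_i^2-q_{i+1}^2\le2\gamma w_iq_i&=2\gamma w_i^2+2\gamma\nu_iw_ih'(w_i)\\&=2\gamma w_i^2+2\gamma(1+\eta+o(1))\,a\,h(w_i).\end{aligned}$$

Summing and using (13),

$$q_{j+1}^2-q_{j'}^2\le\big(2\gamma(1+\eta)(1+\varepsilon)+o(1)\big)a^4 .$$

But (14) and (15) give

$$q_{j+1}^2-q_{j'}^2\ge\big(\gamma(\gamma+1)-o(1)\big)a^4 .$$

For small $r$ this contradicts (11). Thus (12) holds.

*Stage 4. Summation.*

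Let $J>i_0$ be the time of an A-step. Let $S_J$ be the sum of $h(w_i)$ over the B-steps with $i_0<i<J$, and $T_J$ the sum of $a_j^3$ over the A-steps with $i_0<j<J$. When (12) is summed, each B-step occurs at most once in each of the two terms on the right. Hence

$$T_J\le h(w_{i_0})/M+\theta S_J .$$

By (8), $p_{i_0+1}>(\gamma-1)h(w_{i_0})$. Therefore

$$r\ge p_J=p_{i_0+1}+\gamma S_J-\gamma T_J\ge\left(\gamma-1-\frac\gamma M\right)h(w_{i_0})+\gamma(1-\theta)S_J .$$

By (11), $p_J$ has a positive lower bound independent of $J$, and $S_J$ is bounded. Then $T_J$ is bounded, so $a_J\to0$ as $J\to\infty$. By (7) and (10), $p_J<a_J+2a_J^3\to0$. This is the required contradiction. ∎

In the model case the bound on $\gamma$ is exact.

**Theorem 3**

Suppose that $h(w)=w^{1+\eta}$ for all $w\ge0$, with $0<\eta<1/2$. If $c>c_0$ and $0<\gamma<1+2\eta$, then $\mu_k\to\lambda^*$ and $u_k\to u^*$ for every run of the associated problem.

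Proof: Use the scalar product $\langle(p,q),(p',q')\rangle=(1+\eta)pp'+qq'$, whose norm satisfies $\|v\|\ge|v|$. The classification of steps now holds for all $x\ne0$, and $x=0$ is a fixed point.

In an I-step, $\langle x-v,v\rangle=0$. In a B-step,

$$\langle x-v,v\rangle=\nu\,\big(wh'(w)-(1+\eta)h(w)\big)=0 .$$

In an A-step, (10) gives

$$\langle x-v,v\rangle=-(\tfrac12-\eta)a^3\nu\ge-(\tfrac12-\eta)|v|^2 .$$

Since $\gamma<2$, we obtain in all cases

$$\|x^+\|^2=\|x\|^2-2\gamma\langle x-v,v\rangle-\gamma(2-\gamma)\|v\|^2\le\|x\|^2-\gamma(1+2\eta-\gamma)|v|^2 .$$

Thus $g(u_k)\to0$, and $\mu_k\to\lambda^*$ by Lemma 2. By the proof of Theorem 1, $u_k$ is bounded and can only accumulate at $0$. ∎

## 4. EXAMPLES.

In this section the step is the classical one, $\rho=2c$, and we take $c_0=1$ in Definition 2. Then $\gamma=c/(c-1)$, and the hypothesis of Theorem 2 becomes

$$1<c<1+\frac1{2\eta}. \tag{16}$$

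For $\eta=0$ there is no upper restriction.

**Example 1**

Let $N\ge3$ be an integer, let $b$ be scalar, and take $Z=b^{2N}$ and $Y=b^{2N+2}$. Then $h(w)=w^{1+1/N}$. The problem is to minimize $-|g|^2$ subject to

$$g=\begin{pmatrix}\alpha^6-2\alpha^2b^{2N}-b^{2N+2}-\beta^2\\ b^{2N}-\alpha^4\end{pmatrix}=0. \qquad\text{(Problem 1)}$$

Theorems 2 and 3 determine its threshold exactly.

- If $c>1+N/2$, every run converges to $(u^*,\lambda^*)$.
- If $1<c<1+N/2$, no run with $\mu_0\ne\lambda^*$ converges.

Already $N=3$ gives the factor $5/2$ instead of 2, and the factor is unbounded as $N$ grows.

**Example 2**

A high degree is not needed if more variables are allowed. Let $D\ge3$ and $l\ge1$ be integers, let $b=(b_0,\dots,b_l)$, and take

$$Z=b_l^2,\qquad Y=b_0^2b_l^2+\sum_{i=1}^l\left(b_i-b_{i-1}^D\right)^2. \qquad\text{(Problem 2)}$$

We verify that this is a generating pair of index $1/N$, where $N=D^l$.

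A bound on $Z+Y$ bounds $b_l,b_{l-1},\dots,b_0$ in turn, and $Y=0$ forces $b=0$. This gives i) and the positivity of $h$.

Replacing each $b_i$ by $t^{D^i}b_i$, with $0\le t\le1$, multiplies $Z$ by $t^{2N}$ and increases no term of $Y$. So $h$ is nondecreasing.

The choice $b_0=w^{1/(2N)}$, $b_i=b_{i-1}^D$ shows that $h(w)\le w^{1+1/N}$. Hence, as $w\to0$, a minimizing $b$ satisfies

$$|b_l|=w^{1/2},\qquad b_i-b_{i-1}^D=o(w^{1/2}).$$

If $|b_i|=(1+o(1))w^\kappa$ with $0<\kappa\le1/2$, it follows that $|b_{i-1}|=(1+o(1))w^{\kappa/D}$. By induction $b_0^2=(1+o(1))w^{1/N}$, and thus

$$h(w)=(1+o(1))\,w^{1+1/N}.$$

The function $h$ is semialgebraic by the Tarski–Seidenberg theorem. For small $w>0$ it is therefore given by a convergent series in a fractional power of $w$ [14], [15]. Termwise differentiation proves iii).

The problem has $n=l+3$ variables and two constraints of degree at most $2D$, with coefficients $\pm1$ and $\pm2$. By (16), no run with $\mu_0\ne\lambda^*$ converges when

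$$1<\frac c{c_0}<1+\tfrac12D^{\,n-3}.$$

With twenty variables and constraints of degree six, the penalty must be more than $6\cdot10^7$ times the value that creates the saddle point.

**Example 3**

Let $b$ be scalar, and take

$$Z=b^2\exp(-1/b^2),\qquad Y=b^4\exp(-1/b^2), \qquad\text{(Problem 3)}$$

with $Z(0)=Y(0)=0$. These functions are infinitely differentiable. With $t=b^2$ we have $w=t\exp(-1/t)$, which increases from $0$ to $\infty$, and $h(w)=tw$. Then

$$\frac{h(w)}w=t\to0,\qquad\frac{wh'(w)}{h(w)}=1+\frac t{1+t}\to1 .$$

The index is $0$. For this single problem and every $c>c_0$, no run with $\mu_0\ne\lambda^*$ converges.

**Example 4**

In Problems 1–3 the feasible set is a point and $g_u(u^*)=0$. Neither feature is essential.

Let $g$ be the constraint function of any of these problems, with index $\eta$. Let $e=(1,1,1)^T$. Let $E$ be a $3\times2$ matrix whose rows have length $\sqrt{2/3}$ and mutual angles of $120^\circ$, so that $E^TE=I$ and $E^Te=0$. With a new scalar variable $\tau$, minimize

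$$3\tau+13\tau^2-|g(u)|^2\quad\text{subject to}\quad Eg(u)-\tau e\le0. \qquad\text{(Problem 4)}$$

All three constraints have derivative $-1$ with respect to $\tau$. Thus the Mangasarian–Fromovitz condition holds everywhere, and the feasible set has interior points.

The usual method for inequalities [4], [8] is (1) applied to

$$y:=Eg(u)-\tau e+s=0,$$

where the minimization includes the slack vector $s\ge0$. We show the following.

*Problem 4 has a unique solution, with saddle point multiplier $e$ and saddle point threshold at most 12. If $c\ge13$ satisfies (16), then $\mu_k$ has no limit for any initial multiplier $\mu_0\ge0$ whose components are not all equal.*

The augmented Lagrangian is

$$\tilde F=13\tau^2-|g|^2+e^Ts+(\mu-e)^Ty+c|y|^2 .$$

Some component of $Eg$ is at least $|g|/\sqrt6$, and every component is at most $|y|+|\tau|$. So $|g|^2\le12(|y|^2+\tau^2)$, and

$$\tilde F\ge\tau^2+e^Ts+(\mu-e)^Ty+(c-12)|y|^2 .$$

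It follows that the origin is the only solution, and that (2) holds with multiplier $e$ and parameter 12. For $c\ge13$ the level sets of $\tilde F$ are bounded, so minimizers exist.

For $s=0$ the variables separate:

$$\tilde F=F(u,E^T\mu,c)+(13+3c)\tau^2-\tau\,e^T(\mu-e). \tag{17}$$

By Theorem 1, the minimum of (17) is negative unless $\mu=e$. Hence $e$ is the only maximizer of the dual function.

Optimality in $s$ and $\tau$ gives

$$\mu_{k+1}\ge0,\qquad s^T\mu_{k+1}=0,\qquad e^T\mu_{k+1}=3+26\tau .$$

We never have $\mu_{k+1}=0$. That would imply $\tau<0$, hence $e^Ty=-3\tau+e^Ts>0$, and so $e^T\mu_{k+1}>e^T\mu_k\ge0$.

If all components of $\mu_{k+1}$ are positive, then $s=0$. By (17), the passage from $E^T\mu_k$ to $E^T\mu_{k+1}$ is then a step of (1) for the original problem. This applies in particular if $E^T\mu_{k+1}=0$, since $\mu_{k+1}$ is then a positive multiple of $e$. The last statement of Theorem 1 now shows by induction that $E^T\mu_k\ne0$ for all $k$.

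If $\mu_k$ converged, then $y\to0$, and the limit would be $e$ by Lemma 2. A tail of $E^T\mu_k$ would then be a run of the original problem tending to $0$ from a nonzero start. This contradicts Theorem 2.

## 5. STEP LENGTHS AND COMPUTATIONAL ASPECTS.

### Problems without a Constraint Qualification.

Lemma 1 shows that the instability disappears if the step is shortened from $2c$ to less than $2(c-c_0)$. For large $c$ this is a very small relative change. Nevertheless, the constant cannot be improved.

**Theorem 4**

Let $0\le c_0<c$ and $\rho>0$.

a) If $\rho<2(c-c_0)$, then every run of every continuous problem satisfying (2) has convergent multipliers, $g(u_k)\to0$ and $f(u_k)\to f^*$.

b) If $\rho>2(c-c_0)$, there is a polynomial problem with $n=3$ and $m=2$, satisfying (2), such that $g(u_k)\not\to0$ for every run with $\mu_0\ne\lambda^*$.

Proof: Part a) is Lemma 1. For b), choose an integer $N\ge3$ with $1+2/N<\gamma$. Apply Theorem 2 to the generating pair of Example 1 and the given $c_0$. ∎

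The classical step falls under b) whenever $c_0>0$. We make no claim about convergence at the endpoint $\rho=2(c-c_0)$.

### Regular Analytic Problems.

For the following problems the range of steps is locally twice as long. No second order sufficient condition is assumed, so the singular problems of [3] are included whenever (2) holds.

We use two facts [15], [16]. First, bounded subanalytic sets are preserved by finite unions, intersections, differences and projections. Second, the curve selection lemma states that if a point lies in the closure of a subanalytic set, then some real analytic arc starts at that point for $t=0$ and lies in the set for small $t>0$.

**Theorem 5**

Let $U$ be a closed ball centred at $u^*$, and let $f$ and $g$ be real analytic near $U$. Assume that $u^*$ is the only solution in $U$, that (2) holds on $U$, and that either $g_u(u^*)$ has rank $m$ or $m=1$. Let the minimizations in (1) be over $U$, and let

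$$0<\rho<4(c-c_0).$$

Then, for $\mu_0$ sufficiently close to $\lambda^*$, we have $u_k\to u^*$ and $\mu_k$ converges. In the case of rank $m$, $\mu_k\to\lambda^*$ at a linear rate. For $\rho=2c$, the condition on $\rho$ is $c>2c_0$.

Proof: Replacing $f$ by $f-f^*+(\lambda^*)^Tg$, we may assume that $\lambda^*=0$ and $f^*=0$. Then $f\ge-c_0|g|^2$ on $U$.

A minimizer $u$ of $F(\cdot,\mu,c)$ satisfies $f(u)\le-\mu^Tg(u)$, and $|g(u)|\le|\mu|/(c-c_0)$ by (3). By compactness and uniqueness, all minimizers tend to $u^*$ as $\mu\to0$.

Suppose first that the rank is $m$. By the implicit function theorem, each small $v$ equals $g(u')$ for some $u'$ with $|u'-u^*|=O(|v|)$. Since $F(\cdot,0,c)$ has an interior minimum at $u^*$, it follows that $d(\mu)\le\mu^Tv+C|v|^2$ for a constant $C>0$. For small $\mu$, take $v=-\mu/(2C)$. As $d(\mu)\ge-|\mu||g(u)|$ at a minimizer $u$, we obtain

$$|\mu|\le4C|g(u)|. \tag{18}$$

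Now, in either case, choose $\sigma$ with $\rho/2<\sigma<2(c-c_0)$. Let $S$ be the set of pairs $(u,\mu)$ such that $|\mu|\le1$, $u$ minimizes $F(\cdot,\mu,c)$ on $U$, and

$$\mu^Tg(u)>-\sigma|g(u)|^2. \tag{19}$$

This set is subanalytic, and $g(u)\ne0$ on it. We claim that $\mu$ is bounded away from $0$ on $S$.

Otherwise there is an analytic arc $(u(t),\mu(t))$ starting at $(u^*,0)$ and lying in $S$ for small $t>0$. Write

$$g(u(t))=t^j\xi+O(t^{j+1}),\qquad \xi\ne0,\quad j\ge1 .$$

Along the arc, $|\mu|=O(|g|)$. For rank $m$ this is (18). For $m=1$ it follows from (3) and (19), which give $-\sigma g^2<\mu g\le0$. Hence $\mu(t)=t^j\zeta+O(t^{j+1})$ for some vector $\zeta$.

For small $t$ the minimizer $u(t)$ is interior, so $f_u+(\mu+2cg)^Tg_u=0$. Multiplying by $\dot u(t)$ and integrating from $0$,

$$f(u(t))=-\tfrac12(\zeta+2c\xi)^T\xi\;t^{2j}+O(t^{2j+1}).$$

The inequality $f\ge-c_0|g|^2$ then gives

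$$\zeta^T\xi\le-2(c-c_0)|\xi|^2<-\sigma|\xi|^2 .$$

This contradicts (19), and the claim follows.

Thus $\mu^Tg(u)\le-\sigma|g(u)|^2$ for all minimizers when $\mu$ lies in a small ball about $0$. By (4), a run that starts in this ball stays in it, and Lemma 1 applies. Compactness and uniqueness give $u_k\to u^*$. For rank $m$, (4) and (18) give the linear rate. ∎

So an analytic problem with an isolated solution can be locally unstable for some $c>2c_0$ only if it has at least two constraints with dependent gradients. Problems 1 and 2 have the least possible number of constraints.

## 6. ACKNOWLEDGEMENT.

The question comes from Theorem 4 of [3] and the example following it. Lemma 1 is the classical Fejér argument, and related estimates appear in [10] and [11]. Proving instability through a quantity that grows along the motion goes back to Chetaev, and is used for subgradient methods in [12].
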